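# Corner Colorings: A Short Proof of the Geo-Graph Contiguity Theorem

Claude

*Autonomous unpublished manuscript*

Local search for political districting must repeatedly decide whether a district stays contiguous when it gives up one unit. The geo-graph theorem of King, Jacobson, Sewell, and Cho settles this question for plane maps in which every unit, and the whole region, is bounded by a simple closed curve, and every district is currently contiguous. Once the district's pockets (maximal touching groups of enclosed districts) are known, only the units that touch the departing unit need to be searched. This paper gives a short, self-contained proof of the theorem under its original hypotheses. Paths are encoded as black-and-white colorings of the corners of the map. One implication then follows by painting over a coloring, and the other by pasting several colorings together. The only outside facts used are the Jordan curve theorem and the handshake lemma.

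*Subject classifications*: graphs/theory: planar duality, connectivity; government/elections: districting.

## 1. Introduction

An electoral map groups many small *units*, such as census blocks, into a few *zones*, each of which must usually be contiguous. Local search improves such a map by moving one unit at a time to another zone. The zone that receives the unit is easy to check. The zone that loses it is harder, because the unit's former neighbors may now be linked only by a long detour.

King et al. (2012) introduced the *geo-graph* to avoid searching for this detour. Their main theorem (Theorem 1, there and here) replaces the search of the zone by a few searches among the units that touch the departing unit. One search avoids everything outside the zone and its pockets, and each of the others avoids one pocket. The zone remains contiguous exactly when all of these searches succeed. The theorem is preceded by nine lemmas, which develop perimeter walks, tangle-free closed strands, the construction of surrounding cycles, and an auxiliary graph of zones.

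This paper proves the full theorem without those tools. Any number of units may meet at a point, two units may share several pieces of border, and zones may be nested to any depth. The idea is to replace a path by a two-coloring of the corners of the map. A coloring can be altered freely away from the departing unit, and a parity count always returns a path. Each direction of the theorem requires just one alteration.

Section 2 reviews earlier work and identifies the borrowed ideas, and §3 fixes the terminology. Section 4 states two elementary lemmas, and §5 states the theorem and its consequence for local search. Section 6 illustrates the argument on small grids, and §7 concludes. All proofs are collected in the appendix.

## 2. Background

The direct way to test a move is to search the remainder of the zone until all former neighbors of the departing unit have been found (Ricca and Simeone 2008). Macmillan (2001) instead examines switching points on the boundary of that unit, and observes that holes affect the test. King et al. (2012) give the exact criterion in the presence of holes. The model is also treated in the dissertation of King (2012). Later work develops its algorithms (King et al. 2015), applies it to census blocks in four states (King et al. 2018), and gives a three-dimensional counterpart (Ludden et al. 2023).

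The original proof appears in an electronic companion to King et al. (2012). That companion and the full texts of the four later works just cited were not consulted. The comparisons made here therefore rest on the definitions, lemmas, and discussion printed in the article. That discussion obtains a local path by following a perimeter of the departing unit inside a cycle (Lemmas 2B and 3F there).

Another natural route starts from the textbook fact that a cut vertex of a plane graph occurs twice on the boundary walk of some face. To reach the theorem, one must still match the faces of the zone with its pockets, construct the perimeter walks, and account for edges that join distant parts of a perimeter. The proof below uses neither this fact nor these three steps.

Its ingredients are classical. The correspondence between cycles and dual cuts goes back to Whitney (1932). Extracting a path from the interface between two colors is familiar from the game of Hex (Gale 1979). The pasting step is a discrete version of the mod 2 argument behind Alexander's lemma and Janiszewski's theorem (see Newman 1951). In its simplest form, that theorem says that if neither of two disjoint compact plane sets separates two points, then their union does not separate them. The closest work in method is Timár (2013), who replaces topological proofs of boundary connectivity by parity arguments in the cycle space. The contribution here is to arrange these ideas so that one encoding yields both directions of the geo-graph theorem.

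## 3. Geo-Graph Definitions and Terminology

The model and notation are those of King et al. (2012). A plane region is divided into a finite set $V$ of units. The unbounded area around it is an extra unit $v_0$, and $V_0=V\cup\{v_0\}$. Each $u\in V_0$ is bounded by a simple closed curve $B(u)$. Together these curves form a finite plane graph whose faces are the units. Its vertices will be called *corners* and its edges *segments*. Thus each $B(u)$ is a cycle of corners and segments, and each segment borders exactly two units. The *corners of* a set of units are those lying on the boundary of at least one member.

The *geo-graph* $G=(V,E,B,z)$ is the plane dual of this drawing, together with a zoning function $z$. It has a vertex in each unit, including $v_0$, and an edge for each segment. The edge crosses its segment once and otherwise stays in the interiors of the two units that it joins. Parallel edges may occur. Paths and cycles always belong to $G$ unless stated otherwise, and two vertices are *joined in* $U\subseteq V_0$ if some path between them has all its vertices in $U$.

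The set of neighbors of $v$ is $N(v)$. Two distinct units *touch* if their boundaries meet or, equivalently, share a corner. The *augmented neighborhood* $R(v)\subseteq V_0-v$ consists of the units that touch $v$.

The function $z$ assigns each unit in $V$ to a zone in $M(G)=\{1,\dots,m(G)\}$. Set $z(v_0)=0$ and $M_0(G)=M(G)\cup\{0\}$. For a zone or set of zones $J$, let $V(J)$ be the set of units assigned to it, and put $N_k(v)=N(v)\cap V(k)$. The geo-graph is *zone-connected* if every $V(k)$ induces a connected subgraph. By convention, the empty graph is connected and the empty set lies in one component of any graph.

Planarity enters through the Jordan curve theorem, in the form usual for dual graphs (see West 2001, §6.1).

**(J)** *The curve drawn by a cycle $C$ has two sides, a bounded inside and an unbounded outside. The ends of a segment lie on opposite sides if and only if its edge belongs to $C$.*

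Indeed, the segment of an edge of $C$ crosses the curve exactly once, and every other segment misses it.

**Definition 1.** Zone $k\in M(G)$ *surrounds* another zone if all vertices of the latter lie inside some cycle $C\subseteq V(k)$. Let $\Pi(k)$ be the set of zones that $k$ surrounds, ignoring empty zones. Link two of these zones whenever a unit of one touches a unit of the other. The connected classes $\Pi_1(k),\dots,\Pi_{\pi(k)}(k)$ so obtained are the *pockets* of $k$.

Pockets are therefore maximal. Definition 4 of King et al. (2012) leaves maximality implicit, but their Lemma 9 and their discussion of Figure 5(b) make it explicit. Section 6 shows that the theorem requires it.

## 4. Surrounded Zones and Corner Colorings

From now on, let $G$ be zone-connected and fix $v\in V$. Write $Z=V(z(v))$ and $\pi=\pi(z(v))$, and divide the units outside $Z$ into the sets

$$K_j=V(\Pi_j(z(v)))\quad(1\le j\le\pi),\qquad K_0=V_0-(Z\cup K_1\cup\dots\cup K_\pi).$$

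Lemma 1 records everything that the proof needs to know about these sets. It makes no claim that $K_0$ is connected, and so no surrounding cycle ever has to be constructed.

**Lemma 1.** *The sets $K_0,\dots,K_\pi$ have the following properties.*

A. *For every cycle $C\subseteq Z$ and every $j$, all corners of $K_j$ lie on the same side of $C$.*

B. *No two of these sets have a corner in common.*

The second lemma translates paths into colorings. Choose distinct $x,y\in N(v)$, one edge $vx$, and one edge $vy$. Deleting the interiors of their two segments cuts $B(v)$ into two pieces. Color the corners on one piece black and those on the other white.

**Definition 2.** A black-and-white coloring of all corners is *admissible* if it extends this fixed coloring of the corners of $v$. A unit is *monochromatic* if all of its corners have the same color. An edge is *split* if the two ends of its segment have different colors.

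In an admissible coloring, the split edges at $v$ are exactly the two chosen ones. Corners off $B(v)$ are unrestricted.

**Lemma 2.** *Let $U\subseteq V_0-v$. Then $x$ and $y$ are joined in $U$ if and only if some admissible coloring makes every unit outside $U\cup\{v\}$ monochromatic.*

## 5. Main Results

These two lemmas suffice for the contiguity criterion.

**Theorem 1** (King et al. 2012). *For a zone-connected geo-graph $G=(V,E,B,z)$ and a unit $v\in V$, the set $V(z(v))-v$ induces a connected subgraph if and only if $N_{z(v)}(v)$ lies in one component of the subgraph induced by each of the following sets:*

- $R(v)\cap V(\Pi(z(v))\cup\{z(v)\})$;
- $R(v)\cap V(M_0(G)-\Pi_j(z(v)))$, *for* $1\le j\le\pi(z(v))$.

In the notation of §4, the first set is $R(v)-K_0$ and the others are $R(v)-K_j$, so the two kinds of condition can be treated as one. To pass from a path in the zone to a path in $R(v)-K_j$, the proof paints every corner off $B(v)$ with the color of $K_j$. To pass back, it lets the path that avoids $K_j$ decide the colors of the corners of $K_j$.

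The complete test for a local search move, which is Theorem 2 of King et al. (2012), follows at once.

**Theorem 2** (King et al. 2012). *Let $G$ be a zone-connected geo-graph with no empty zone, let $v\in V$, and let $k\in M(G)-z(v)$. Moving $v$ to zone $k$ leaves all zones connected and nonempty if and only if, before the move, the conditions of Theorem 1 hold and both $N_{z(v)}(v)$ and $N_k(v)$ are nonempty.*

## 6. Numerical Example

Figure 1 shows a $3\times3$ grid in which $Z$ is the ring of eight units around $h$. Here $K_0=\{v_0\}$ has the twelve outer corners and $K_1=\{h\}$ has the four inner ones. The upper corners of $v$ are fixed as black and its lower corners as white.

**Figure 1.** A grid and three admissible colorings of its sixteen corners.

```
 units         c           c0          c1

 r s t      ○ ○ ○ ○     ○ ○ ○ ○     ● ● ● ●
 p h q      ○ ● ● ○     ○ ○ ○ ○     ● ● ● ●
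 x v y      ○ ● ● ○     ○ ● ● ○     ● ● ● ●
            ○ ○ ○ ○     ○ ○ ○ ○     ● ○ ○ ●
```

Apart from $vx$ and $vy$, the split edges of $c$ form the path $(x,p,r,s,t,q,y)$ in $Z-v$. Painting all corners off $B(v)$ white gives $c_0$, whose path $(x,p,h,q,y)$ lies in $R(v)-K_0$. Painting them black gives $c_1$, whose path $(x,v_0,y)$ lies in $R(v)-K_1$. Conversely, taking the outer corners from $c_0$ and the inner corners from $c_1$ restores $c$, and with it the path around the ring.

Figure 2 shows why pockets must be maximal. Removing $v$ isolates $y$, and the test for the pocket $\{2,3\}$ detects this. If zones 2 and 3 were counted as separate pockets, every test would pass.

**Figure 2.** A grid labeled by zone, with $v$ and $y$ in zone 1.

```
 1 1 1 1 1
 1 2 v 3 1
 1 2 y 3 1
 1 2 2 3 1
 1 1 1 1 1
```

## 7. Conclusion

The contiguity theorem for zone-connected geo-graphs rests on two properties of a zone's pockets and exterior. Each of them lies on one side of every cycle in the zone, which allows a path in the zone to be made local. No two of them share a corner, which allows local paths to be combined into a path in the zone. Corner colorings turn each of these deductions into a single operation. The algorithms of King et al. (2012) are unchanged, and their separate results on computing pockets and forbidding holes are neither used nor reproved here.

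## Appendix. Proofs

**Proof of Lemma 1.** A. The curve of $C$ stays within the interiors of units of $Z$ and of segments between two such units. Hence each unit not in $Z$, together with its boundary, lies on one side of $C$, and two such units that touch lie on the same side.

For $j\ge1$, any two units of $K_j$ are linked by a chain of touching units of $K_j$, by Definition 1 and the connectedness of the zones. So $K_j$ lies on one side of $C$.

If a unit $u\notin Z$ lies inside $C$, then $u\neq v_0$, and the whole zone of $u$ lies inside $C$ because it is connected. That zone is then surrounded, so $u\notin K_0$. Thus $K_0$ lies outside $C$.

B. Suppose that $u\in K_j$, with $j\ge1$, touches $w\notin Z$. Some cycle $C\subseteq Z$ has $u$ inside. By the proof of part A, $w$ is also inside $C$, and hence $w\notin K_0$. The zone of $w$ is therefore surrounded, and it equals or is linked to the zone of $u$. So $w\in K_j$. ∎

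**Proof of Lemma 2.** Given an $x,y$-path in $U$, add the edges $vx$ and $vy$ to form a cycle $C$. Color the corners on one side of $C$ black and those on the other side white. By (J), the split edges are exactly the edges of $C$. Hence every unit not on $C$ is monochromatic, and the color changes along $B(v)$ exactly at the segments of $vx$ and $vy$. After exchanging the two colors if necessary, the coloring is admissible. Call it the *side coloring* of $C$.

Conversely, take an admissible coloring as in the statement. The color changes an even number of times around each closed curve $B(u)$, so every vertex meets an even number of split edges, and a monochromatic vertex meets none. Discard $vx$ and $vy$, the only split edges at $v$. The remaining split edges form a graph on $U$ whose only vertices of odd degree are $x$ and $y$. By the handshake lemma, each component has an even number of vertices of odd degree, so $x$ and $y$ lie in the same component. ∎

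**Proof of Theorem 1.** Because $Z$ is connected, every vertex of $Z-v$ is joined in $Z-v$ to a member of $N_{z(v)}(v)$. So $Z-v$ is connected exactly when every two members of $N_{z(v)}(v)$ are joined in it. The sets listed in the theorem are $R(v)-K_j$ for $0\le j\le\pi$. It therefore suffices to prove, for distinct $x,y\in N_{z(v)}(v)$, that

$$x,y\text{ are joined in }Z-v\iff x,y\text{ are joined in }R(v)-K_j\text{ for every }0\le j\le\pi .$$

Fix edges $vx$ and $vy$ and the colors of the corners of $v$, as in §4.

($\Rightarrow$) Close an $x,y$-path in $Z-v$ into a cycle $C\subseteq Z$ with $vx$ and $vy$, and take its side coloring. Fix $j$. By Lemma 1A, all corners of $K_j$ have the same color. Give that color to every corner not on $B(v)$. The coloring is still admissible, and the units of $K_j$ are still monochromatic. Each unit outside $R(v)\cup\{v\}$ is now monochromatic as well, since it has no corner on $B(v)$. By Lemma 2, $x$ and $y$ are joined in $R(v)-K_j$.

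($\Leftarrow$) For each $j$, Lemma 2 gives an admissible coloring $c_j$ in which every unit of $K_j$ is monochromatic. Color the corners of each $K_j$ as in $c_j$, and all remaining corners as in $c_0$. This coloring is well defined by Lemma 1B, and it is admissible because all the $c_j$ agree on $B(v)$. Every unit outside $Z$ belongs to some $K_j$ and is therefore monochromatic. By Lemma 2, $x$ and $y$ are joined in $Z-v$. ∎

**Proof of Theorem 2.** Only zones $z(v)$ and $k$ change. Theorem 1 decides whether $Z-v$ is connected. Since $Z$ is connected, $Z-v$ is nonempty exactly when $N_{z(v)}(v)\neq\varnothing$. Since $V(k)$ is connected and nonempty, $V(k)\cup\{v\}$ is connected exactly when $N_k(v)\neq\varnothing$. ∎
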